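# The Price of Timing Privacy in Updating Systems with Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server forwards status updates from $N$ independent sources over one link. An adversary sees when packets are sent, but not which source they come from. We study the excess Age of Information (AoI) that every causal server must incur when the maximal leakage (MaxL) rate is at most $\Lambda$ and the rate of dummy packets is at most $\delta$. The buffer is unlimited, the total update rate is $\lambda<1$, and $N$ exceeds a constant. Each source updates with conditional probability $O(1/N)$ per slot and forgets its past in $O(N)$ slots. We show that one explicit integral of the distribution of gaps between updates determines the optimal excess age, up to multiplicative and additive constants. The resources enter this integral only through $\varepsilon^2=\Lambda+\delta^2+1/N$. For identical, equally weighted Bernoulli sources the optimum is

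$$\frac1{4\lambda}\ln\frac1{\Lambda+\delta^2+1/N}+O(1),$$

uniformly in $N$ and in $\Lambda,\delta\in[0,1]$. Zero leakage rate with no dummy traffic thus costs a logarithmic number of slots, on top of an unavoidable age of order $N$. On–off burstiness lowers the leading constant. A minimum gap of order $N$ between updates raises the cost to order $1/\varepsilon$.

**Index Terms.** Age of information, maximal leakage, multiple sources, dummy traffic, priority queues, heavy traffic.

## I. Introduction

A gateway in a building or a hospital collects updates from many sensors and sends them to a monitor through one encrypted tunnel. Encryption hides the contents and origin of each packet, but an eavesdropper can still record the transmission times. The gateway can disguise these times by holding updates back, which makes the monitor's information older, or by sending dummy packets, which uses bandwidth.

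Sathyavageeswaran, Sarwate, Mandayam and Yates [1] formulated this conflict for one Bernoulli source, using AoI for timeliness and MaxL for privacy. They optimized two classes of policies. In the better class, a leakage rate of $\Lambda$ bits per slot costs about $1/(2\Lambda)$ slots of age. They left open the cases of several sources sharing a server, of a limited supply of dummy packets, and of sources with memory or restricted support. They also noted the difficulty of evaluating MaxL for policies that react to the system state.

We treat these three problems together and optimize over all causal policies. We assume many independent slow sources, an unlimited buffer, and an adversary who cannot tell the sources apart. Section II gives the exact conditions.

With many sources, the server decides both *when* to transmit and *what* to transmit, and only the first decision is visible. A steady output requires a reserve of waiting packets. An update that closely follows its predecessor does little for the age, so the server can build its reserve from such updates. The cost of privacy therefore depends on how often short gaps occur.

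Under these assumptions, our contributions are as follows.

- We prove a lower bound on the age of every causal policy, including randomized and state-dependent ones. It holds even if only mutual information is constrained.
- We construct deterministic policies that meet this bound up to multiplicative and additive constants (Theorem 1).
- For Bernoulli sources with comparable rates and weights, and for identical on–off sources, the bounds differ by only an additive constant (Corollaries 1 and 2).
- For renewal sources with a minimum gap of order $N$, the cost is exponentially larger as a function of $\ln(1/\varepsilon)$ (Corollary 3).

For comparison, running the deterministic dumping policy of [1] in round robin over $N$ identical Bernoulli sources costs excess age of order $N/\Lambda$. The optimum without dummy packets is $\frac1{4\lambda}\ln\min\{N,1/\Lambda\}+O(1)$.

Section II gives the model and the main theorem. Section III proves the lower bound and Section IV constructs the policies. Section V evaluates the result for specific sources, and Section VI concludes. Four probabilistic lemmas are proved in the Appendix.

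### A. Related Work

The closest work is [1]. MaxL and the accumulate-and-dump server are due to Issa, Wagner and Kamath [2]. Wu, Wagner and Suh [3] found cost-optimal memoryless mechanisms under MaxL. Multi-source AoI without privacy constraints is studied in [4], [5], among many others. In particular, ranking packets by the age reduction they offer appears in the max-weight policy of [5].

Several ingredients of our policies have precedents. Periodic shaping with dummy packets is analyzed in [6]. Soltani et al. [7] slow a flow slightly to build a stock of packets. Askarov, Zhang and Myers [8] bound timing leakage by limiting the number of possible output schedules. Our adaptive schedule uses error feedback, as in sigma–delta modulation, at every dyadic time scale.

The queueing estimates use Kingman's second-moment argument [9] and Spitzer's identity [10]. Using mutual information to compare a joint law with a product law follows Russo and Zou [11] and Xu and Raginsky [12]. A similar transition from logarithmic to polynomial loss, governed by the mass of a value distribution near a threshold, occurs in the multisecretary problem [13], [14]. Those problems involve neither age nor leakage.

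## II. System Model

**Notation.** For a sequence $x$ and an interval of slots $I$, we write $x(I)$ for the sum of $x$ over $I$. Thus $x(t-k,t]$ is the sum over the last $k$ slots. We write $\|\cdot\|_4$ for the $L^4$ norm. Information is measured in nats. We fix $\lambda\in(0,1)$ and $\Gamma\ge1$. The positive constants $c$, $C$ and $N_0$ depend only on $\lambda$ and $\Gamma$, and $c,C$ may change from line to line. Throughout, $N\ge N_0$.

### A. Sources

Let $X_{i,t}=1$ if an update from source $i$ reaches the server in slot $t\in\mathbb Z$, and $X_{i,t}=0$ otherwise. Let $L_i(t)$ be the last such slot up to $t$. The sources are independent. Source $i$ is driven by a stationary Markov chain $\Theta_{i,t}$ on a countable state space, and $t-L_i(t)$ is a function of $\Theta_{i,t}$. The source has rate $\lambda_i=\mathsf E X_{i,t}$ and weight $w_i$. We assume:

- **(A1)** From every state, the probability of an update in the next slot is at most $\Gamma/N$.
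- **(A2)** From every state, the law of the chain $k$ slots later is within total variation distance $\Gamma e^{-k/(\Gamma N)}$ of the stationary law.
- **(A3)** $\sum_i\lambda_i=\lambda$, $\sum_iw_i=1$, and $1/(\Gamma N)\le w_i\le\Gamma/N$.

We write $\mathcal F_t$ for the history of all the chains up to slot $t$, and $X^t$ for the history of all arrivals.

### B. Server Policies

In each slot $t\ge1$ the server sends at most one packet, and $Y_t\in\{0,1\}$ indicates whether it does. The packet is either a dummy or a previously unsent update that arrived in slots $1,\dots,t$. An update may be sent even if a newer one has superseded it. The decision may depend on $X^t$ and on private randomness independent of the sources. The buffer is unlimited.

The *dummy rate* is the limit superior of $1/n$ times the expected number of dummies in the first $n$ slots.

### C. Information Leakage

The adversary observes $Y^n=(Y_1,\dots,Y_n)$. The MaxL [2] is

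$$\mathcal L(X^n\to Y^n)=\ln\sum_{y^n}\sup_{x^n}P(y^n\mid x^n),$$

with the supremum taken over the support of the input. The *leakage rate* is $\limsup_n\mathcal L(X^n\to Y^n)/n$. We use two standard facts [2]. First, $I(X^n;Y^n)\le\mathcal L(X^n\to Y^n)$. Second, MaxL is at most the logarithm of the number of possible outputs.

### D. Age of Information

The monitor is up to date at time $0$. Let $M_i(t)$ be the arrival slot of the freshest update of source $i$ sent by the end of slot $t$, with $M_i(0)=L_i(0)$. With the timing convention of [1], the age of source $i$ in slot $t+1$ is $t+2-M_i(t)$.

If every update were delivered at once, the mean weighted age would be $\Delta_1=\sum_iw_i\,\mathsf E[t+2-L_i(t)]$. By (A1), $\Delta_1\ge cN$. A policy has average weighted age $\Delta_1+\mathcal E$, where the *excess age* is

$$\mathcal E=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathsf EZ(t),\qquad Z(t)=\sum_iZ_i(t),\qquad Z_i(t)=w_i\big(L_i(t)-M_i(t)\big).$$

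The *gap* of an update is the time since the previous update of its source. Its *value* is its gap multiplied by the weight of its source. An update is *outstanding* if neither it nor any later update of its source has been sent. Gaps telescope, so $Z(t)$ is the total value of the outstanding updates.

Let $a_v(t)$ count the updates of value greater than $v$ that arrive in slot $t$, and let $a(t)=a_0(t)$. Define

$$\rho(v)=\mathsf Ea_v(t),\qquad F(v)=\lambda-\rho(v).$$

Thus $F(v)$ is the arrival rate of updates of value at most $v$.

**Lemma 1 (Source Regularity).** *From any state, a source stays silent for $k$ slots with probability at most $Ce^{-ck/N}$. Moreover $\rho(v)\le Ce^{-cv}$, $\int_0^\infty\rho(v)\,dv=1$, and every jump of $F$ is at most $\Gamma/N$. The total value $V(t)$ arriving in slot $t$ satisfies $\|V(t)\|_4\le C$.*

The proof is in Appendix A.

### E. Trade-offs

Let $\mathcal E^*(\Lambda,\delta)$ be the infimum of $\mathcal E$ over all policies with leakage rate at most $\Lambda$ and dummy rate at most $\delta$. Put

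$$\varepsilon=\sqrt{\Lambda+\delta^2+1/N},\qquad 
\Phi=\int_0^\infty\frac{\rho(v)\,dv}{2(F(v)+\varepsilon)},\qquad 
\Psi=\int_0^\infty\frac{\varepsilon^{1/2}\rho(v)\,dv}{(F(v)+\varepsilon)^{3/2}}.$$

**Theorem 1 (Age–Leakage–Dummy Trade-off).** *Assume (A1)–(A3) and $N\ge N_0$. For all $\Lambda,\delta\in[0,1]$,*

$$|\mathcal E^*(\Lambda,\delta)-\Phi|\le C(1+\Psi)\tag{1}$$

*and*

$$c\,\Phi\le1+\mathcal E^*(\Lambda,\delta)\le C\,\Phi.\tag{2}$$

*Both statements also hold when MaxL is replaced by mutual information.*

Lemma 1 gives $1/6\le\Phi\le1/(2\varepsilon)$, and clearly $\Psi\le2\Phi$. In particular $\mathcal E^*(0,0)\le C\sqrt N$, which is a vanishing fraction of $\Delta_1$. For Bernoulli sources we will see that $\Psi$ is bounded, so (1) determines the optimum to within a constant number of slots.

Both halves of the proof use the level $v_1=\inf\{v:\rho(v)\le\lambda/4\}$. By Lemma 1 and right continuity of $\rho$,

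$$v_1\le C,\qquad \rho(v)>\lambda/4\ \text{ for }v<v_1,\qquad\rho(v_1)\le\lambda/4,\qquad \int_{v_1}^\infty\frac{\rho\,dv}{2(F+\varepsilon)}\le C.\tag{3}$$

## III. Lower Bound for All Causal Policies

Let $K_v(t)$ be the number of sources with $Z_i(t)>v$, so that $Z(t)=\int_0^\infty K_v(t)\,dv$. We compare $K_v$ with a queue fed at rate $\rho(v)$ and served at rate $\lambda+\delta$. Small leakage prevents the service from following the short-term fluctuations of the arrivals.

**Proposition 1 (Lower Bound at Each Value).** *Consider a policy with $\limsup_n I(X^n;Y^n)/n\le\Lambda$ and dummy rate at most $\delta$. For every $v>0$ and every $s\ge F(v)+\varepsilon$,*

$$k(v):=\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathsf EK_v(t)\ \ge\ \frac{\rho(v)}{2s}-C-C\varepsilon^{1/2}s^{-3/2}.$$

*Proof.* Write $\rho=\rho(v)$. We may assume $s\le1$ and $k(v)<1/s$, since otherwise the claim is immediate. Then $\varepsilon\le1$. Let $n\to\infty$ along a subsequence that attains the limit inferior.

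*Step 1: a queueing inequality.* Let $b(t)$ count the arrivals in slot $t$ at sources with $Z_i(t-1)>v$. An arrival of value above $v$ at any other source raises $K_v$ by one. A transmission lowers $K_v$ by at most one. Hence

$$K_v(t)\ge K_v(t-1)+a_v(t)-b(t)-Y_t.\tag{4}$$

By (A1), $\mathsf Eb(t)\le(\Gamma/N)\,\mathsf EK_v(t-1)$. The time average of $\mathsf Eb(t)$ is therefore eventually at most $\Gamma/(Ns)\le\Gamma\varepsilon$.

*Step 2: Poisson coupling.* Given $\mathcal F_{t-1}$, the count $a_v(t)$ is a sum of independent Bernoulli variables with parameters $\mu_{i,v}(t)\le\Gamma/N$. The sum $\mu_v(t)$ of these parameters has mean $\rho$. Since the sources are independent, its variance is at most $\Gamma^2/N$.

A Bernoulli and a Poisson variable with common mean $\mu$ can be coupled with expected absolute difference at most $\mu^2$. Two Poisson variables can be coupled with expected absolute difference equal to the difference of their means. Using fresh randomness in each slot, we can therefore construct $\tilde a(t)$ that is Poisson$(\rho)$ given $\mathcal F_{t-1}$ and the earlier $\tilde a$'s, with

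$$\mathsf E|a_v(t)-\tilde a(t)|\le\Gamma^2/N+\Gamma/\sqrt N\le C\varepsilon .$$

The variables $\tilde a(t)$ are i.i.d., and $\tilde a^n-X^n-Y^n$ is a Markov chain.

Fix $T=\lceil\varepsilon^{-1/2}s^{-3/2}\rceil$. For $x,y\in\mathbb R^T$ define

$$f(x,y)=\max_{0\le k\le T}\sum_{j=1}^k(x_j-y_j).$$

For $T\le t\le n$, let $\mathbf a_t=(\tilde a(t),\dots,\tilde a(t-T+1))$ and $\mathbf Y_t=(Y_t,\dots,Y_{t-T+1})$. Write $\langle\cdot\rangle$ for the expectation averaged over these $t$. Iterating (4), and subtracting all the terms $b$ and $|a_v-\tilde a|$ in the window, gives

$$\langle K_v(t)\rangle\ge\langle f(\mathbf a_t,\mathbf Y_t)\rangle-C\varepsilon T-o(1).\tag{5}$$

*Step 3: removing the dependence.* Windows whose indices agree modulo $T$ are disjoint, and hence independent. Therefore

$$\sum_{t=T}^nI(\mathbf a_t;Y^n)\le T\,I(\tilde a^n;Y^n)\le Tn(\Lambda+o(1)).$$

Let $\varphi(y)=\mathsf Ef(\mathbf a_t,y)$. For fixed $y$, the function $f$ is nondecreasing and $1$-Lipschitz in each $x_j$. The Doob martingale increments of $f(\mathbf a_t,y)$ are thus at least $-\rho\ge-1$, with conditional variance at most $\rho\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives

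$$\mathsf E\exp\{\varepsilon(\varphi(y)-f(\mathbf a_t,y))\}\le e^{\varepsilon^2T}.$$

The Donsker–Varadhan inequality states that $\mathsf E_Pg\le D(P\|Q)+\ln\mathsf E_Qe^g$. Apply it with $P$ the joint law of $(\mathbf a_t,Y^n)$ and $Q$ the product of its marginals. Since $\Lambda\le\varepsilon^2$, we obtain

$$\langle f(\mathbf a_t,\mathbf Y_t)\rangle\ge\langle\varphi(\mathbf Y_t)\rangle-2\varepsilon T-o(1).\tag{6}$$

*Step 4: the rate constraint.* Each update is sent at most once. Every coordinate of $\langle\mathbf Y_t\rangle$ is therefore at most $\lambda+\delta+o(1)\le\rho+s+o(1)$. The function $\varphi$ is convex, Lipschitz and coordinatewise nonincreasing. By Jensen's inequality,

$$\langle\varphi(\mathbf Y_t)\rangle\ge\mathsf E\max_{0\le k\le T}S_k-o(1),\tag{7}$$

where $S_k$ is a random walk with steps distributed as $\zeta=\tilde a(1)-\rho-s$.

*Step 5: the random walk.* Let $S^*=\sup_{k\ge0}S_k$, which has finite moments. With $\zeta$ independent of $S^*$, the variable $(S^*+\zeta)^+$ has the law of $S^*$. Let $J=(S^*+\zeta)^-$, so that $0\le J\le\rho+s$. Equating first moments gives $\mathsf EJ=s$. Equating second moments gives

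$$2s\,\mathsf ES^*=\rho+s^2-\mathsf EJ^2\ge\rho-\rho s .$$

Spitzer's identity [10] states that $\mathsf E\max_{0\le k\le T}S_k=\sum_{k=1}^T\mathsf ES_k^+/k$. Also,

$$\mathsf ES_k^+\le\frac{\mathsf E(S_k+sk)^4}{(sk)^3}\le\frac4{s^3k}.$$

Hence

$$\mathsf E\max_{0\le k\le T}S_k\ge\frac\rho{2s}-\frac12-\frac4{s^3T}.\tag{8}$$

Combining (5)–(8) with the choice of $T$ proves the proposition. ∎

*Proof of the lower bounds in Theorem 1.* By Fatou's lemma, $\mathcal E\ge\int_0^{v_1}k(v)\,dv$. Taking $s=F(v)+\varepsilon$ and using (3) gives $\mathcal E\ge\Phi-C(1+\Psi)$.

Next take $s=F(v)+C_1\varepsilon$ for a sufficiently large constant $C_1$. The last term in Proposition 1 is then at most $\rho(v)/(4s)$ for $v<v_1$. This gives $\mathcal E\ge c\Phi-C$. Since $\mathcal E\ge0$, the lower bound in (2) follows. ∎

## IV. Highest-Value-First Policies

A *clock* is a causal binary sequence $U_t$, and it *ticks* when $U_t=1$. At each tick, the Highest-Value-First (HVF) server sends the unsent update of greatest value, if there is one. Ties are broken by a fixed rule. We first show that HVF attains (1) with any sufficiently regular clock. We then build one clock for each term of $\varepsilon^2$.

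We need three estimates, proved in Appendices B–D.

**Lemma 2 (Concentration).** *Let $\xi_t$ be adapted to a filtration $\mathcal H_t$. Suppose $|\mathsf E[\xi_{t+k}\mid\mathcal H_t]|\le be^{-k/\tau}$ for all $t$ and all $k\ge0$, where $\tau\ge1$. Then for every interval $I$ and $x>0$,*

$$P(|\xi(I)|>x)\le2\exp\{-x^2/(256\,b^2\tau|I|)\}.$$

**Lemma 3 (Drift Bound).** *Suppose random variables $u_1,u_2,\dots$ satisfy $\|u(I)\|_4\le B|I|^{1/2}$ for all intervals $I$. For $s>0$ let $D=\sup_{k\ge0}(|u(0,k]|-sk)$. Then $P(D>x)\le CB^4/(sx)^2$. If also $\|u(I)\|_4\le B\eta|I|$ for all $I$, then $\mathsf ED\le CB^4\eta^2/s^3$.*

**Lemma 4 (Constant-Rate Backlog).** *For all $v\ge0$ and all intervals $I$, we have $\|a_v(I)-\rho(v)|I|\|_4\le C|I|^{1/2}$. Let*

$$W_{v,s}(t)=\sup_{k\ge0}\big(a_v(t-k,t]-(\rho(v)+s)k\big).$$

*For $0<s'<s\le1$,*

$$P(W_{v,s}(t)>x)\le\frac C{(sx)^2},\qquad \mathsf EW_{v,s}(t)\le\frac{\rho(v)}{2(s-s')}+1+\frac C{Ns'^3}.$$

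### A. HVF Age Analysis

Let $Q_v(t)$ count the unsent updates of value greater than $v$, and let $O(t)$ count all outstanding updates. Under HVF, $Q_v(t)=(Q_v(t-1)+a_v(t)-U_t)^+$. Outstanding updates are unsent, so

$$Q_v(t)=\max_{0\le k\le t}\big(a_v(t-k,t]-U(t-k,t]\big),\qquad Z(t)\le\int_0^\infty\min\{O(t),Q_v(t)\}\,dv.\tag{9}$$

Let $s_0=\min\{\lambda,1-\lambda\}/4$. We measure the shortfall of the clock by

$$D_s(t)=\max_{0\le k\le t}\big((\lambda-s)k-U(t-k,t]\big).$$

Call the clock *regular* if the following hold for all sufficiently large $t$:

- **(R1)** $\mathsf ED_s(t)\le C+C\varepsilon^2/s^3$ for all $s\in[\varepsilon,s_0]$, and $P(D_{s_0}(t)>x)\le C/x^2$ for all $x>0$.
- **(R2)** $\mathsf EO(t)\le C/\varepsilon$.

**Proposition 2 (HVF Age).** *If $\varepsilon\le s_0^2$ and the clock is regular, then HVF has $\mathcal E\le\Phi+C(1+\Psi)$.*

*Proof.* We split the integral in (9) into three ranges and write $F=F(v)$.

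If $v<v_1$ and $F<16\varepsilon$, then (R2) bounds the expected integrand by $C\varepsilon^{1/2}(F+\varepsilon)^{-3/2}$.

If $v<v_1$ and $F\ge16\varepsilon$, let $s=\sqrt{\varepsilon F}$. Then $\varepsilon\le s\le\min\{F/4,s_0\}$. By (9), $Q_v\le D_s+W_{v,F-s}$. Lemma 4 with $s'=s$, together with (R1), gives

$$\mathsf EQ_v(t)\le\frac{\rho(v)}{2(F-2s)}+C+\frac{C\varepsilon^2}{s^3}\le\frac{\rho(v)}{2(F+\varepsilon)}+C+\frac{C\varepsilon^{1/2}}{(F+\varepsilon)^{3/2}}.$$

By (3), these two ranges contribute at most $\Phi+C(1+\Psi)$.

For $v\ge v_1$, let $t-J$ be the last time up to $t$ at which $Q_{v_1}=0$. Then

$$\tfrac{3\lambda}4J-D_{s_0}(t)\le U(t-J,t]\le a_{v_1}(t-J,t]\le\tfrac\lambda2J+W_{v_1,\lambda/4}(t).$$

Hence $P(J>j)\le C/j^2$. All updates counted by $Q_{v_1}(t)$ arrived in $(t-J,t]$. Hölder's inequality and Lemma 1 give

$$\mathsf E\int_{v_1}^\infty Q_v(t)\,dv\le\sum_{j\ge0}\|V(t-j)\|_4\,P(J>j)^{3/4}\le C.\qquad∎$$

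### B. Controlling the Leakage

MaxL counts outputs that occur only for very unlikely inputs. The next lemma removes these outputs at no cost in age.

**Lemma 5 (Gating).** *Consider a policy with no dummies, finite excess age and output $\hat Y$. Suppose sets $\mathcal G_t\subseteq\{0,1\}^t$ satisfy $\sum_tt\,P(\hat Y^t\notin\mathcal G_t)<\infty$. Then there is a policy with no dummies and the same excess age for which*

$$\mathcal L(X^n\to Y^n)\le\ln\Big(1+\sum_{t\le n}|\mathcal G_t|\Big).$$

*Proof.* Simulate the given policy. In slot $t$, copy its action if $\hat Y^t\in\mathcal G_t$, and otherwise stay silent. The output $Y^n$ is determined by the longest prefix $\hat Y^t$, $t\le n$, that lies in $\mathcal G_t$. If there is no such prefix, the output is all zeros. This proves the leakage bound.

Let $\tau$ be the last $t$ with $\hat Y^t\notin\mathcal G_t$, or $0$ if there is none. Then $\mathsf E\tau<\infty$. Let $\hat M_i$ refer to the simulated policy. The two policies agree after time $\tau$, so

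$$0\le\hat M_i(t)-M_i(t)\le(\tau-L_i(0))\,\mathbf 1\{\hat M_i(t)\le\tau\}.$$

Finite excess age forces $\hat M_i(t)\to\infty$ almost surely, by Fatou's lemma. Dominated convergence then shows that the expectation of the right side tends to zero. ∎

### C. A Fast Clock with Dummy Packets

**Proposition 3 (Fast Clock).** *If $c\varepsilon\le\delta\le1-\lambda$, there is a regular clock that can be run with zero leakage and dummy rate $\delta$.*

*Proof.* Let $U(0,t]=\lfloor(\lambda+\delta)t\rfloor$, and send a dummy at every tick that finds the buffer empty. The output is a fixed sequence, so nothing leaks.

We have $D_s\le1$, which gives (R1). Also $O\le Q_0\le1+W_{0,\delta}$. Lemma 4 with $s'=\delta/2$ gives (R2). The number of dummies up to slot $n$ is $U(0,n]-a(0,n]+Q_0(n)$, whose mean is $\delta n+o(n)$. ∎

### D. A Slow Clock with Zero Leakage Rate

A clock slightly slower than the arrivals eventually always finds a packet to send. The number of unsent updates then grows without bound. However, almost all of them have been superseded and no longer affect the age.

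**Proposition 4 (Slow Clock).** *If $N^{-1/2}\ge c\varepsilon$ and $\varepsilon\le s_0^2$, there is a regular clock whose gated HVF policy has leakage rate zero and sends no dummies.*

*Proof.* Let $\eta=N^{-1/2}$ and $U(0,t]=\lfloor(\lambda-\eta)t\rfloor$. Then $D_s\le1$ for $s\ge\eta$, which gives (R1).

For (R2), let $v_0=\inf\{v:F(v)\ge2\eta\}$. By Lemma 1, $2\eta\le F(v_0)\le3\eta$ and $v_0\le v_1$. Call an update *high* if its value exceeds $v_0$, and *low* otherwise. Since $Q_{v_0}\le1+W_{v_0,\eta}$, Lemma 4 gives $\mathsf EQ_{v_0}(t)\le C\sqrt N$.

After any update, and given the whole past, the next update of the same source is high with probability at least $(1-\Gamma/N)^{\Gamma Nv_1}$. This is bounded below by a constant $p>0$.

Say that a low update is *exposed at time $t$* if, among it and the later updates of its source up to $t$, the fraction of high updates is below $p/2$. By comparison with a binomial variable, it is exposed after $l$ further updates with probability at most $Ce^{-cl}$. By Lemma 1, the conditional mean wait for each further update is at most $CN$. Each low update is therefore exposed for at most $CN$ slots in expectation. By stationarity, the expected number of exposed updates at any time is at most $CNF(v_0)\le C\sqrt N$.

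For each source, consider its earliest outstanding low update that is not exposed, if one exists. That update and all later ones are outstanding, and at least a fraction $p/2$ of them are high. Hence

$$O(t)\le(1+2/p)\,Q_{v_0}(t)+\#\{\text{updates exposed at }t\},$$

which proves (R2).

A tick in slot $j$ finds the buffer empty only if $a(0,j]\le(\lambda-\eta)j$. For fixed $N$, (A2) and Lemma 2 show that this has probability exponentially small in $j$. Let $\mathcal G_t$ consist of the strings that agree with the clock in all slots after $\sqrt t$. Then $|\mathcal G_t|\le2^{\sqrt t}$. The excess age is finite by Proposition 2, so Lemma 5 applies and gives total leakage $O(\sqrt n)$. ∎

### E. A Multiscale Clock

We next turn a leakage rate of order $\eta^2$ into a backlog of order $1/\eta$. The clock must follow the arrivals using a bounded number of nats per $\eta^{-2}$ slots. It must also avoid long pauses, because valuable updates accumulate during a pause. We achieve both by correcting deficits gradually, at every dyadic scale.

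**Proposition 5 (Multiscale Clock).** *There is a constant $C_2=C_2(\lambda,\Gamma)\ge1$ with the following property. Let $m\ge1$ be an integer with $2^m\le N$, and let $\eta=2^{-m/2}$. If $c\varepsilon\le\eta\le\varepsilon\le s_0^2$, there is a regular clock whose gated HVF policy sends no dummies and has leakage rate at most $C_2\eta^2$.*

*Proof. Construction.* For $0\le j\le m$, divide the positive slots into consecutive *blocks of depth $j$*, each of length $2^{m-j}$. Blocks of depth $0$ are called *frames*. Put

$$d(t)=\lambda-a(t),\qquad h_j=2^{-j/4}/\eta,\qquad H=3\sum_{j=0}^mh_j\le C/\eta .$$

Each block $I$ has a *residual* $e(I)$. For a single slot $t$, the residual is $d(t)$. Let $I$ have depth $j<m$ and halves $I',I''$.

- If $e(I')+e(I'')>h_j$, we *flag* $I$, issue a *charge* $h_j$, and set $e(I)=e(I')+e(I'')-h_j$.
- Otherwise we set $e(I)=e(I')+e(I'')$.

Since $h_m\ge1$ and $h_{j+1}\le h_j$, induction gives $e(I)\le h_j$ at depth $j$. Also, $d(I)-e(I)$ is the total flag charge of $I$ and its sub-blocks.

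Let $I_l$ be the $l$th frame, and let $S_l=e(I_1)+\dots+e(I_l)$. Frame $l$ issues a further charge $\xi_lh_0$, which may be negative, where

$$\xi_l=\lfloor S_l/h_0\rfloor-\lfloor S_{l-1}/h_0\rfloor,\qquad S_0=\xi_0=0.$$

Then $\xi_l\le1$ and $|\xi_l|\le1+|e(I_l)|/h_0$.

Every charge of a block $I$ is paid in equal instalments over the $|I|$ slots following $I$. Let $u_t$ be the total paid in slot $t$, and define the target

$$R(t)=\lambda t-H-u(0,t].$$

The clock ticks in slot $t$ exactly when $U(0,t-1]+1\le R(t)$.

*Every tick finds a packet.* Let $G(t)=a(0,t]-R(t)$. The interval $(0,t]$ consists of some number $l$ of complete frames and at most one further block $J$ of each positive depth. Hence

$$G(t)=H-\big(S_l-h_0\lfloor S_l/h_0\rfloor\big)-\sum_Je(J)-(\text{unpaid charges}).\tag{10}$$

At each depth, only the most recently completed block can have unpaid charges. The unpaid total therefore lies between $-|\xi_l|h_0$ and $h_0+\sum_jh_j$. It follows that $G(t)\ge0$ for every input. At a tick we thus have $U(0,t]\le R(t)\le a(0,t]$, so an unsent update is available.

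*Moments.* Let $I$ be a block, so $|I|\le N$. The count $a(I)$ is a sum of independent nonnegative counts, one per source. By (A1), their second moments sum to at most $(1+\Gamma)|I|$. The Chernoff bound with $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives

$$P(d(I)>h)\le\exp\{-h^2/(2(1+\Gamma)|I|)\}.$$

A flag at depth $j$ implies $d(I)>h_j$. It therefore has probability at most $p_j=\exp(-c2^{j/2})$.

The total flag charge in a frame has $L^4$ norm at most $\sum_j2^jh_jp_j^{1/4}\le C/\eta$. With Lemma 4 and (10), this gives

$$\|e(I_l)\|_4\le C/\eta,\qquad\|\xi_l\|_4\le C,\qquad\|G(t)\|_4\le C/\eta.$$

An instalment of a flag charge at depth $j$ equals $\eta2^{3j/4}$. Thus

$$\|u_t\|_4\le\eta\sum_j2^{3j/4}p_j^{1/4}+C\eta\le C\eta .$$

We use this estimate for intervals of length at most $\eta^{-2}$. For longer intervals we use the identity $u(t',t]=d(t',t]+G(t)-G(t')$. Together they give, for every interval $I$,

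$$\|u(I)\|_4\le C\min\{|I|^{1/2},\eta|I|\}.\tag{11}$$

*Regularity.* Fix $s\in[\varepsilon,s_0]$ and $t\ge2H/\varepsilon$. Let

$$D=\max_{0\le k\le t}\big(|u(t-k,t]|-sk/2\big).$$

By (11) and Lemma 3, $\mathsf ED\le C\eta^2/s^3$ and $P(D>x)\le C/(sx)^2$.

Let $t'\le t$ be the last slot without a tick. It exists because slot $1$ has no tick. Since $\lambda+s/2\le1$,

$$U(0,t]>R(t')-1+(t-t')\ge R(t)-1-D.\tag{12}$$

Hence $O(t)\le a(0,t]-U(0,t]\le G(t)+1+D$. Taking $s=\varepsilon$ proves (R2).

Now fix $k\le t$. If there is a tick at or before $t-k$, let $t''$ be the last one. Then

$$U(0,t-k]\le R(t'')\le R(t)-(\lambda-s/2)k+D .$$

If there is no such tick, then $U(0,t-k]=0$, while

$$R(t)\ge(\lambda-s/2)t-H-D\ge(\lambda-s)k-D.$$

In both cases (12) gives $U(t-k,t]\ge(\lambda-s)k-1-2D$. So $D_s(t)\le1+2D$, which proves (R1).

*Leakage.* The *record* of frame $l$ consists of $\xi_l$ and the set of flagged blocks in that frame. The first $l$ records determine the output in the first $l$ frames. Define the *size* of a record as $|\xi_l|$ plus the sum of the depths of its flagged blocks. Summing over all possible records,

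$$\sum e^{-\text{size}}\le\Big(\sum_{\xi\in\mathbb Z}e^{-|\xi|}\Big)\prod_{j\ge0}(1+e^{-j})^{2^j}\le C.\tag{13}$$

The size of record $l$ is at most

$$B_l=1+|e(I_l)|/h_0+(\text{sum of the depths of flagged blocks in }I_l).$$

This is a bounded function of the arrivals in frame $l$. Its mean $\beta$ does not depend on $l$, and $\beta\le C+\sum_jj2^jp_j\le C$. For fixed $N$, apply (A2) and Lemma 2 along the sequence of frames. They show that $P(B_1+\dots+B_l>(\beta+1)l)$ decays exponentially in $l$.

With $l=\lceil t/2^m\rceil$, let $\mathcal G_t$ consist of the output prefixes generated by $l$ records of total size at most $(\beta+1)l$. By (13), $|\mathcal G_t|\le e^{C_2l}$ for a constant $C_2\ge1$. Only $2^m\le N$ was used in this count, so $C_2$ depends only on $\lambda$ and $\Gamma$. Proposition 2 and Lemma 5 now give leakage rate at most $C_22^{-m}$. ∎

### F. Proof of the Upper Bounds in Theorem 1

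Suppose first that $\varepsilon\le s_0^2$. There are three cases.

1. If $\delta^2\ge\varepsilon^2/3$, use Proposition 3.
2. If $\delta^2<\varepsilon^2/3$ and $\Lambda\le2C_2/N$, then $\varepsilon^2\le C/N$. Use Proposition 4.
3. Otherwise $\Lambda\ge4\varepsilon^2/9$. Let $m$ be the least integer with $C_22^{-m}\le\Lambda$. Then $m\ge1$, $2^m<2C_2/\Lambda<N$, and $c\varepsilon\le2^{-m/2}\le\varepsilon$. Use Proposition 5.

In each case both budgets are met, and Proposition 2 gives $\mathcal E\le\Phi+C(1+\Psi)$.

If $\varepsilon>s_0^2$, reduce $\Lambda$ and $\delta$ until $\varepsilon=s_0^2$, which is possible for $N\ge N_0$. The preceding argument gives $\mathcal E\le C$.

This completes the proof of (1). The upper bound in (2) follows from $\Psi\le2\Phi$ and $\Phi\ge1/6$. The lower bounds used only mutual information, which is at most MaxL, so the theorem holds for both measures. ∎

These policies do not use the function $F$. Their leakage bounds count outputs over all inputs, so the privacy guarantee remains valid if the source model is wrong.

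## V. Results for Specific Sources

Suppose that, for a constant $\kappa>0$,

$$F(v)=\kappa v+O(v^2+1/N).\tag{14}$$

On a small fixed interval $[0,c]$, the quantity $F(v)+\varepsilon$ is within constant factors of $v+\varepsilon$. Since $1/N\le\varepsilon^2$, the integrand of $\Phi$ there equals $\lambda/(2(\kappa v+\varepsilon))+O(1)$. Outside that interval, $F$ is bounded away from zero. Hence $\Psi=O(1)$ and $\Phi=\frac\lambda{2\kappa}\ln(1/\varepsilon)+O(1)$. By (1),

$$\mathcal E^*(\Lambda,\delta)=\frac\lambda{4\kappa}\ln\frac1{\Lambda+\delta^2+1/N}+O(1).\tag{15}$$

In this section, $N_0$ and the implied constants may depend on the fixed source parameters. The estimates are uniform in $N\ge N_0$ and $\Lambda,\delta\in[0,1]$.

### A. Bernoulli Sources

**Corollary 1 (Bernoulli Sources).** *For Bernoulli sources satisfying (A3) and $1/(\Gamma N)\le\lambda_i\le\Gamma/N$, equation (15) holds with $\kappa=\sum_i\lambda_i^2/w_i$. For equal rates and weights, the coefficient of the logarithm is $1/(4\lambda)$.*

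*Proof.* Take $\Theta_{i,t}=t-L_i(t)$. Two copies driven by the same arrivals meet at the first arrival, which gives (A2). We have

$$F(v)=\sum_i\lambda_i\big(1-(1-\lambda_i)^{\lfloor v/w_i\rfloor}\big).$$

This satisfies (14), and $\lambda^2\le\kappa\le\Gamma^2$. ∎

Consider identical sources without dummies. For $1/N\le\Lambda\le1$, the leakage time $1/\Lambda$ used in [1] is of order $e^{4\lambda\mathcal E^*}$. Once it reaches $N$, a further bounded increase in age makes the leakage rate zero.

By contrast, suppose the server dumps the sources in round robin, one every $\tau$ slots. The formulas of [1] give leakage $1/\tau$ bits per slot and excess age $(N\tau-1)/2$.

### B. Bursty Sources

Fix $p\in(0,1]$ and $\alpha>0$. In each slot, with probability $\alpha/N$, a source redraws its mode, choosing *on* with probability $p$. It produces an update with probability $\lambda/(pN)$ per slot when on, and never when off.

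**Corollary 2 (On–Off Sources).** *For $N$ such sources with equal weights,*

$$\mathcal E^*(\Lambda,\delta)=\frac p{4\lambda}\ln\frac1{\Lambda+\delta^2+1/N}+O(1).$$

*Proof.* The state consists of the mode and the time since the last update. Couple two copies using the same redraws and arrival trials. They meet after a redraw followed by an arrival. This happens within $N$ slots with probability bounded below, which gives (A2) for a suitable $\Gamma$.

Given an update, the source was on throughout the preceding $\lfloor vN\rfloor$ slots with probability $1-O(v)$. Hence (14) holds with $\kappa=\lambda^2/p$. ∎

Bursts supply short gaps, and so they reduce the cost of privacy.

### C. Run-Length Limited Sources

Fix $\theta\in(0,1)$ and let $d=\lfloor\theta N/\lambda\rfloor$. Let each source have i.i.d. gaps, each equal to $d$ plus a geometric variable on $\{1,2,\dots\}$, with mean gap $N/\lambda$.

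**Corollary 3 (Run-Length Limited Sources).** *For $N$ such sources with equal weights,*

$$1+\mathcal E^*(\Lambda,\delta)=\Theta\big((\Lambda+\delta^2+1/N)^{-1/2}\big).$$

*Proof.* The conditional arrival probability is at most $\lambda/((1-\theta)N)$. With probability bounded below, two copies both stay silent for $d$ slots. They then have the same arrival probability and can be coupled to update together. This gives (A2).

Since $F(v)=0$ for $v<d/N$, we have $c/\varepsilon\le\Phi\le1/(2\varepsilon)$. Now apply (2). ∎

As observed in [1], restricting the support cannot increase the leakage of a fixed policy. Nevertheless, this restriction raises the optimal cost of zero leakage rate without dummies from order $\ln N$ to order $\sqrt N$. It removes exactly the updates that are cheap to delay.

### D. Impact of Hidden Source Identities

The small cost in Corollary 1 depends on the adversary being unable to tell the sources apart.

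**Proposition 6 (Visible Identities).** *Consider identical Bernoulli sources with equal weights and $N\ge N_0$. Suppose the adversary also sees a source label on every packet, where dummies may carry any label. Every policy with leakage rate at most a sufficiently small constant has $\mathcal E\ge cN$, whatever its dummy rate.*

*Proof.* Let $T=2\lfloor N/4\rfloor$. Choose a source $i$ and a time $t\in\{T,\dots,n\}$ uniformly. With probability at least $1/2$, no packet labelled $i$ is sent in $(t-T,t]$. Source $i$ has an arrival in the later half of this window with a probability $q\ge c$ that does not depend on $i$ or $t$.

As in Step 3 of Proposition 1, independence across sources and disjoint windows bounds the average information between this source window and the observation by $T\Lambda/N+o(1)$. By Pinsker's inequality, both events occur with probability at least $q/2-\sqrt\Lambda-o(1)$. When they do, $L_i(t)-M_i(t)\ge T/2$. ∎

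## VI. Conclusion and Future Work

For many independent slow sources behind one encrypted link, the cost of timing privacy is governed by the distribution of short gaps. Within the accuracy of Theorem 1, a leakage rate $\Lambda$ is worth a dummy rate of $\sqrt\Lambda$, and pooling $N$ sources is worth a dummy rate of $1/\sqrt N$. For Bernoulli and on–off sources, HVF with a suitable clock is optimal among all causal policies to within a constant number of slots.

The results do not cover a small number of sources. They also exclude sources that update in consecutive slots with probability of order one, such as the two-state examples in [1], which violate (A1). The slow clock keeps a growing stock of superseded packets, so a buffer limit may change the trade-off at very small leakage. Finally, we do not know whether the $O(1)$ term in (15) converges, or what the leading constant in Corollary 3 is.

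## VII. Appendix

### A. Proof of Lemma 1

Start a source in a state whose elapsed time since the last update is $r$. If it stays silent for $k$ slots, its elapsed time becomes $r+k$. Under the stationary law, any given elapsed time has probability at most $\lambda_i\le\Gamma/N$. By (A2), silence therefore has probability at most $\Gamma/N+\Gamma e^{-k/(\Gamma N)}$. This is at most $1/2$ for $k=\lceil\Gamma N\ln(4\Gamma)\rceil$ and $N\ge4\Gamma$. The Markov property gives the exponential bound.

Updates of source $i$ with gap greater than $g$ thus arrive at rate at most $C\lambda_ie^{-cg/N}$. With (A3), this gives $\rho(v)\le Ce^{-cv}$. It also shows that the first four moments of each source's contribution to $V(t)$ are at most $C/N$. These contributions are independent, so $\|V(t)\|_4\le C$.

The mean gap of source $i$ is $1/\lambda_i$. Hence $\int_0^\infty\rho=\sum_i\lambda_iw_i/\lambda_i=1$. By (A1), updates of source $i$ with any one gap length arrive at rate at most $\lambda_i\Gamma/N$. Summing over $i$ bounds the jumps of $F$. ∎

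### B. Proof of Lemma 2

The bound is trivial if $|I|\le\tau$, because $|\xi(I)|\le b|I|$. It is also trivial if $|I|>\tau$ and $x\le4b\tau$. Assume that neither case holds.

We use Gordin's martingale approximation. Let $g_t=\sum_{k\ge1}\mathsf E[\xi_{t+k}\mid\mathcal H_t]$, so that $|g_t|\le b\tau$. The variables $\xi_t+g_t-g_{t-1}$ are martingale differences. Their sum over $I$ differs from $\xi(I)$ by at most $2b\tau<x/2$.

Group them into at most $2|I|/\tau$ consecutive blocks of length at most $\lceil\tau\rceil$. Each block sum has absolute value at most $4b\tau$. Azuma's inequality at level $x/2$ gives the result. ∎

### C. Proof of Lemma 3

Let $S_l^*=\max_{k\le2^l}|u(0,k]|$. Each interval $(0,k]$ is a union of dyadic intervals, at most one of each length. Hence

$$\|S_l^*\|_4\le\sum_{j=0}^l2^{(l-j)/4}B2^{j/2}\le CB2^{l/2}.$$

Since $D\le\sup_{l\ge0}(S_l^*-s2^{l-1})^+$, Markov's inequality gives

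$$P(D>x)\le\sum_{l\ge0}\frac{CB^44^l}{(x+s2^{l-1})^4}\le\frac{CB^4}{(sx)^2}.$$

Under the additional hypothesis, the same decomposition gives $\|S_l^*\|_4\le CB\eta2^l$. Using $(y-z)^+\le y^4/z^3$ for $y\ge0$ and $z>0$, we obtain

$$\mathsf ED\le\frac{CB^4}{s^3}\sum_{l\ge0}\min\{2^{-l},\eta^42^l\}\le\frac{CB^4\eta^2}{s^3}.\qquad∎$$

### D. Proof of Lemma 4

Recall that $\mu_{i,v}(t)\in[0,\Gamma/N]$ is the conditional probability that source $i$ produces an update of value above $v$ in slot $t$. It is a function of $\Theta_{i,t-1}$. By (A2), Lemma 2 applies to its centered version with $b=\Gamma^2/N$ and $\tau=\Gamma N$. Combined with the trivial bound, this shows that its centered sum over $I$ has $L^4$ norm at most $C\min\{(|I|/N)^{1/2},|I|/N\}$.

Independent centered variables $A_i$ satisfy $\mathsf E(\sum_iA_i)^4\le3(\sum_i\|A_i\|_4^2)^2$. Therefore

$$\|\mu_v(I)-\rho(v)|I|\|_4\le C\min\{|I|^{1/2},|I|/\sqrt N\}.\tag{16}$$

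The variables $\zeta_t=a_v(t)-\mu_v(t)$ are stationary martingale differences with $\mathsf E\zeta_t^2\le\rho(v)$ and $\|\zeta_t\|_4\le C$. Burkholder's inequality gives $\|\zeta(I)\|_4\le C|I|^{1/2}$. With (16), this proves the moment bound. Lemma 3 then gives the tail bound.

For the mean, let $x=s-s'$. Define $q_0=0$ and $q_t=(q_{t-1}+\zeta_t-x)^+$. Then

$$\mathsf Eq_t^2\le\mathsf Eq_{t-1}^2-2x\,\mathsf Eq_{t-1}+\rho(v)+x^2 .$$

By stationarity, $\mathsf Eq_t$ increases to $\mathsf E\sup_{k\ge0}(\zeta(-k,0]-xk)$. Summing the displayed inequality over $t$ bounds this limit by $\rho(v)/(2x)+x/2$. Finally,

$$W_{v,s}(t)\le\sup_{k\ge0}\big(\zeta(t-k,t]-xk\big)+\sup_{k\ge0}\big(\mu_v(t-k,t]-\rho(v)k-s'k\big).$$

By (16) and Lemma 3, the second term has mean at most $C/(Ns'^3)$. ∎
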